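# Incompleteness of spectral graph transformers for vertex and edge connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformers read the structure of a graph through positional encodings, which are usually distances, random-walk statistics or eigenspace projections. These encodings are known to reveal cut vertices and bridges, and it has remained open whether they also determine higher connectivity. Here we show that they do not, even approximately. We construct pairs of regular graphs on $n$ vertices that cannot be separated by a Weisfeiler-Lehman test with access to all eigenvalues and eigenspace projections. One graph is disconnected by deleting 12 vertices, while the other is $(n/24-4)$-connected, a gap that is optimal up to a constant. A second family hides a cut of six edges, so that neither $k$-vertex- nor $k$-edge-connectivity can be decided for any $k\ge7$. For shortest-path and resistance distances, the best approximation factor for edge connectivity is $\Theta(\sqrt n)$. Networks that mark vertices behave very differently: one mark gives both connectivities within a factor of two, and two marks give them exactly.

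## I. Introduction

The number of vertices or edges that must be removed to disconnect a graph measures the robustness of a network, and underlies many approaches to clustering and partitioning. It is also a natural test for learning architectures that aim to capture global structure. Graph transformers obtain such structure from an encoding of each pair of vertices, such as their distance [1] or their random-walk transition probabilities [2]. Related models use the projections onto the eigenspaces of the Laplacian [3,4].

Zhang, Luo, Wang and He [5] made connectivity a measure of expressive power. They showed that many graph neural networks cannot recognize cut vertices or bridges, and that a transformer using shortest-path and resistance distances recognizes both. They left open the extension to higher orders of connectivity, which they proposed as a hierarchy parallel to that of the Weisfeiler-Lehman (WL) tests. Spectral encodings are natural candidates for these higher levels, given the classical relation between connectivity and Laplacian eigenvalues [6].

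Much has since been learned about the limits of these encodings. The common distance-based and spectral invariant architectures are bounded by one test, which refines vertex colors using every eigenspace projection [7]. This test has been characterized through homomorphism counts [8], and other work has studied truncated encodings [9] and graphs with simple spectrum [10]. These results do not say whether connectivity is among the information that is lost. Haemers constructed cospectral regular graphs of different connectivity [11], but equality of eigenvalues is a much weaker condition than equivalence under this test. In the positive direction, the stronger two-dimensional WL algorithm detects separators of size two [12]. We know of no earlier pair of graphs with different connectivity that is indistinguishable even by the two distances of Ref. [5].

Here we construct such pairs for all spectral encodings at once. For vertex connectivity, the gap is so large that no network in this class improves by more than a constant factor on an estimate that ignores the edges altogether. For edge connectivity we rule out every constant approximation factor, and find the optimal order for the architecture of Ref. [5]. We then show that marking a single vertex reduces the factor to two.

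## II. Weisfeiler-Lehman test for spectral encodings

All input graphs are finite, simple and connected. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $L=D-A$ and $N=D^{-1/2}AD^{-1/2}$. The vertex and edge connectivities are $\kappa$ and $\lambda$, and they satisfy $\kappa\le\lambda$.

An *encoding* $\psi$ assigns a value $\psi_G(p,q)$ to each ordered pair of vertices, in a way that is preserved by isomorphisms. Starting from a constant coloring, the associated test computes

$$
c_{t+1}(p)=\Big(c_t(p),\ \{\!\{(c_t(q),\psi_G(p,q))\}\!\}_{q\in V(G)}\Big). \tag{1}
$$

Two graphs are *$\psi$-equivalent* if their multisets of colors agree for every $t$. A transformer that uses $\psi$ as its relative positional encoding then gives the same output on both, whatever its depth, width and parameters [5,13].

For $M=A$ or $M=N$, consider the encoding

$$
\omega_M(p,q)=\big((M^m)_{pq},\,(M^m)_{pp},\,(M^m)_{qq}\big)_{m\ge0}. \tag{2}
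$$

It determines the shortest-path distance, which is the first $m$ with $(M^m)_{pq}>0$. If two graphs have the same $M$-spectrum, interpolation expresses any matrix function $f(M)$ as the same polynomial in $M$ for both. Thus $\omega_M$ also determines the entries of every eigenspace projection and spectral kernel, and the distances induced by these kernels.

We call two graphs *spectrally indistinguishable* if they are regular of the same degree, cospectral, and $\omega_A$-equivalent. For regular graphs the Laplacian, the normalized Laplacian and the random-walk matrix are affine functions of $A$. Such a pair is therefore equivalent under any combination of encodings derived from the spectra and eigenspace projections of these matrices. In particular it defeats the test of Ref. [7], and with it Graphormer, Graphormer-GD, GRIT and the versions of BasisNet and SPE analyzed there.

## III. A counterexample

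The construction is a ring assembled from a graph $B$, which we call the *hub*, and two *links* $P$ and $Q$. A link has its own vertices and edges, together with prescribed edges to a left and a right copy of the hub.

Take copies $B_i^\epsilon,P_i^\epsilon,Q_i^\epsilon$ for $i\in\mathbb Z_3$ and $\epsilon=\pm1$. Given three signs $\theta_0,\theta_1,\theta_2$, attach them as follows:

$$
B_i^\epsilon\ -\ P_i^\epsilon\ -\ B_{i+1}^{\theta_i\epsilon},
\qquad
B_i^\epsilon\ -\ Q_i^\epsilon\ -\ B_{i+1}^{-\theta_i\epsilon}. \tag{3}
$$

The vertices of the four links with index $i$ form *stage $i$*. Hub vertices belong to no stage. We write a vertex as $(v,\epsilon)$, where $v$ specifies everything except the sign of its copy. Its degree does not depend on $\epsilon$ or on $\theta$.

Let $G^+$ be the graph in which every $\theta_i$ equals $1$. Let $G^{(i)}$ be the one in which only $\theta_i$ equals $-1$, and put $G^-=G^{(0)}$. The $P$ links join the hubs into two triangles in $G^+$, and into one hexagon in $G^-$. We will make $P$ hard to cut and $Q$ easy to cut, so that only $G^+$ has a bottleneck.

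Reversing the sign label of all vertices with index $j$ is an isomorphism that reverses $\theta_{j-1}$ and $\theta_j$. The twist can therefore be moved, as in the graphs of Cai, Fürer and Immerman [14]. For each $i$ there is an isomorphism $G^-\to G^{(i)}$ of the form $(v,\epsilon)\mapsto(v,s_i(v)\epsilon)$. Reversing all sign labels is an automorphism of each graph.

Suppose that an encoding satisfies, for every $i$,

$$
\psi_{G^{(i)}}(p,q)=\psi_{G^+}(p,q)\qquad\text{whenever neither $p$ nor $q$ is in stage $i$.} \tag{4}
$$

*Then $G^+$ and $G^-$ are $\psi$-equivalent.* To see this, fix $v$ and $w$. Since there are three stages, some stage $i$ contains neither. Moving the twist there, applying Eq. (4), and reversing all signs if necessary gives

$$
\psi_{G^-}\big((v,\epsilon),(w,\epsilon')\big)=\psi_{G^+}\big((v,\epsilon),(w,\eta\epsilon')\big),
\qquad \eta=s_i(v)s_i(w). \tag{5}
$$

The two values that $(v,\epsilon)$ receives from $(w,+)$ and $(w,-)$ are thus either unchanged or exchanged. Their unordered pair is the same in both graphs, and is independent of $\epsilon$. If $c_t(w,\epsilon')$ depends only on $w$, and not on the graph or the sign, Eq. (1) shows that the same holds for $c_{t+1}$. This proves the claim by induction. The exchange of values between symmetry-related pairs is the argument that Pozdnyakov and Ceriotti used for Euclidean distances in periodic and ring-shaped point clouds [15].

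To obtain Eq. (4), consider a matrix $M=g(D)-A$. For a link $P$, let $M_P$ be the principal block on its vertices, assumed invertible. Let $E_P$ and $F_P$ be the zero-one matrices that record its edges to the left and right hubs, with rows indexed by link vertices. Its *transmission* is

$$
T_P=E_P^{\mathsf T}M_P^{-1}F_P. \tag{6}
$$

Eliminate stage $i$ from $M$ by taking a Schur complement. This subtracts $E_P^{\mathsf T}M_P^{-1}E_P+E_Q^{\mathsf T}M_Q^{-1}E_Q$ from the diagonal block of each $B_i^\epsilon$, and the analogous expression in $F$ from that of each $B_{i+1}^{\epsilon}$. Neither term depends on $\theta_i$. From the block joining $B_i^\epsilon$ to $B_{i+1}^{\epsilon'}$ it subtracts either $T_P$ or $T_Q$. Hence, *if $T_P=T_Q$, the Schur complement is the same for $G^+$ and $G^{(i)}$.* We use this in three ways.

1. If $T_P=T_Q$ for $M=zI-A$ and all large $z$, the entries of $(zI-A)^{-1}$ between vertices outside stage $i$ agree. Expanding in $1/z$ gives Eq. (4) for $\omega_A$.
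2. If the same holds for $M=zD-A=D^{1/2}(zI-N)D^{1/2}$, we obtain Eq. (4) for $\omega_N$ together with the degrees of the two vertices.
3. If it holds for $M=L$, we obtain Eq. (4) for the resistance distance, because effective resistances between retained vertices depend only on the Schur complement.

In the first two cases, Eq. (5) with $v=w$ shows that all powers of $A$, respectively $N$, have equal traces. The graphs are then also cospectral for that matrix.

We can now specify the first pair. Fix an integer $b\ge4$. The hub has vertices

$$
X=\{x_0,\dots,x_b\},\qquad Y=\{y_1,y'_1,\dots,y_b,y'_b\}.
$$

Join $y_j$ and $y'_j$ to every vertex of $X$ except $x_{j-1}$ and $x_j$, and add a cycle through $x_1,\dots,x_{b-1}$. Within the hub, vertices of $X$ have degree $2b-2$ and vertices of $Y$ have degree $b-1$. Both links are independent sets.

- The link $P$ has $b+1$ vertices, numbered $0,\dots,b$. Vertex $j$ is joined to $x_j$ in the left hub and to all of $Y$ in the right hub.
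- The link $Q$ has two vertices, both joined to all of $X$ in the left hub. In the right hub, one is joined to every $y_j$ and the other to every $y'_j$.

Each link vertex has degree $2b+1$. The links add $3$ to the degrees in $X$ and $b+2$ to those in $Y$. Both graphs are therefore $(2b+1)$-regular, with $n=24(b+1)$ vertices.

In either link, exactly one vertex joins a given $x\in X$ on the left to a given $y\in Y$ on the right. For $M=zI-A$, both transmissions equal $1/z$ on $X\times Y$ and vanish elsewhere. *The two graphs are spectrally indistinguishable.*

Deleting the twelve vertices of the $Q$ links disconnects $G^+$. Now delete at most $b-4$ vertices from $G^-$. At least five vertices of $X$ survive in each hub, so any two surviving vertices of its $Y$ have a common neighbor. Every vertex of $X$ has at least $2b-4$ neighbors in $Y$, and keeps one. Each hub thus remains connected.

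Every $P$ link provides $b+1$ vertex-disjoint paths between its hubs, so the hexagon keeps all six hubs connected. Each surviving link vertex also keeps a neighbor in a hub. We conclude that

$$
\kappa(G^+)\le12,\qquad \kappa(G^-)\ge b-3=\frac n{24}-4. \tag{7}
$$

Hiding a small *edge* cut requires a less obvious identity, since a link that contains a bridge must transmit exactly as many walks of every length as a link that is thick everywhere. Appendix A builds such links from the numerators and denominators of the Farey fractions. *For every $k\ge7$ there are spectrally indistinguishable graphs with*

$$
\kappa(G^+)\le\lambda(G^+)\le6,\qquad \lambda(G^-)\ge\kappa(G^-)\ge k. \tag{8}
$$

They have $e^{O(k)}$ vertices. If only degrees and the random-walk encoding $\omega_N$ must be matched, $O(k^5)$ vertices suffice. For shortest-path and resistance distances, Appendix B achieves Eq. (8) with at most $12(k+2)^2$ vertices.

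## IV. Beyond spectral encodings

Subgraph networks give one or more vertices unique labels, run ordinary color refinement, and pool over the choices of marked vertices [16,17]. At stability the color classes, or *cells*, form an equitable partition: the number of neighbors that a vertex has in a cell depends only on its own cell. The colors determine these numbers and the sizes of the cells. Each marked vertex is a cell by itself.

From these data one can find the smallest edge cut whose sides are unions of cells. One can also find the smallest vertex separation in which both sides and the separator are unions of cells, using the value $n-1$ if there is none. Let $\hat\lambda_r$ and $\hat\kappa_r$ be the minima over all choices of $r$ marks. Then

$$
\kappa\le\hat\kappa_1\le2\kappa,\qquad
\lambda\le\hat\lambda_1\le2\lambda,\qquad
\hat\kappa_2=\kappa,\qquad \hat\lambda_2=\lambda. \tag{9}
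$$

That some fixed level of the WL hierarchy determines minimum cuts follows from Ref. [18]. The direct proof below averages a cut over the cells, as is done for linear programs in Ref. [19]. The estimates are clearly at least $\kappa$ and $\lambda$, so only the upper bounds need proof.

For vertex connectivity we may assume that the graph is not complete. Partition its vertices into $U,S,W$, with $|S|=\kappa$, $0<|U|\le|W|$, and no edges between $U$ and $W$. Mark a vertex of $U$. For each cell $C$, put

$$
p(C)=\frac{|C\cap U|}{|C|},\qquad q(C)=\frac{|C\cap(U\cup S)|}{|C|}.
$$

Let $e(C,C')$ count the ordered adjacent pairs in $C\times C'$. A fraction $p(C)$ of them starts in $U$, and a fraction $q(C')$ ends in $U\cup S$. Hence $q(C')\ge p(C)$ whenever $e(C,C')>0$.

For $0<t<1$, let $U_t$, $S_t$ and $W_t$ be the unions of the cells with $p>t$, with $p\le t<q$, and with $q\le t$. No edge joins $U_t$ to $W_t$, and $U_t$ contains the mark. If $W_t$ is nonempty then $|S_t|\ge\hat\kappa_1$, and otherwise $|S_t|=n-|U_t|$. In both cases $|S_t|\ge\hat\kappa_1(1-|U_t|/n)$. Therefore

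$$
\kappa=\int_0^1|S_t|\,dt\ \ge\ \hat\kappa_1\Big(1-\frac{|U|}n\Big)\ \ge\ \frac{\hat\kappa_1}2.
$$

With a second mark in $W$, the set $W_t$ is never empty, and the same integral gives $\kappa\ge\hat\kappa_2$.

For edge connectivity, let $U$ be the smaller side of a minimum cut and again mark one of its vertices. At least $e(C,C')\max\{p(C)-p(C'),0\}$ edges run from $C\cap U$ to $C'\setminus U$. Summing over ordered pairs of cells gives $\int_0^1|\partial U_t|\,dt\le\lambda$, where $\partial$ denotes the edge boundary. Some cell has $p\le1/2$, so $U_t$ is nonempty and proper for $1/2\le t<1$. Thus $\lambda\ge\hat\lambda_1/2$. A second mark outside $U$ makes $U_t$ proper for every $t$, which completes the proof of Eq. (9).

## V. Significance for graph partitioning

Say that a model achieves the factor $\rho$ for an invariant if its output always lies between the true value and $\rho$ times that value. On an indistinguishable pair it must return a single number, so $\rho$ is at least the ratio of the two true values. By Eq. (7), every model bounded by the spectral test of Section II needs

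$$
\rho\ge\frac{n-96}{288}
$$

for vertex connectivity on our family. Always answering $n-1$ achieves $\rho=n-1$.

Resistances carry more information about edge cuts. In Appendix B we show that the largest effective resistance $R_{\max}$ satisfies

$$
\lambda\le\sqrt{18n/R_{\max}}\le\sqrt{18\,n\lambda}. \tag{10}
$$

This estimate is available after one round of the test and achieves the factor $\sqrt{18n}$. The pairs with $O(k^2)$ vertices show that adding shortest-path distances and arbitrarily many rounds improves it by at most a constant. The best factors on graphs with at most $n$ vertices are therefore as follows.

| Information used | Vertex connectivity | Edge connectivity |
|---|---|---|
| Shortest-path and resistance distances | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| Degrees and all random-walk encodings | $\Theta(n)$ | between $\Omega(n^{1/5})$ and $O(\sqrt n)$ |
| All spectral encodings of $A$, $L$ and $N$ | $\Theta(n)$ | between $\Omega(\log n)$ and $O(\sqrt n)$ |
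| One marked vertex | at most $2$ | at most $2$ |
| Two marked vertices | $1$ | $1$ |

In each family that satisfies Eq. (8), the six edges divide $G^+$ into equal halves. The lower bounds in the last column therefore also hold for minimum bisection. They hold as well for the Cheeger constant $\min_{0<|U|\le n/2}|\partial U|/|U|$, which is at most $12/n$ in $G^+$ and at least $2k/n$ in $G^-$.

## VI. Conclusions

The ability of graph transformers to recognize biconnectivity does not extend to connectivity in general. Even with all eigenvalues and eigenspace projections, a network bounded by Eq. (1) can miss a separator of constant size and confuse the graph with one of linear connectivity. A single marked vertex brings the error down to a factor of two. Since two marks determine both connectivities, higher orders of connectivity also do not call for ever higher levels of the WL hierarchy.

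Two finer questions are not settled here. Our cuts have at least six elements, because the ring needs three stages, so we do not determine whether spectral encodings decide $k$-connectivity for $3\le k\le6$. We also do not know whether the $\sqrt n$ lower bound for edge connectivity persists when all spectral encodings are allowed.

## Appendix A: Extension of the counterexample to edge cuts

**Two paths with equal transmission.** Put $a_0=2$ and $b_0=1$. List the reduced fractions in $(0,1]$ with denominator at most $2k$ in decreasing order,

$$
\frac{a_1}{b_1}=\frac11>\frac{a_2}{b_2}>\dots>\frac{a_\ell}{b_\ell}=\frac1{2k}.
$$

Consecutive Farey fractions satisfy $a_jb_{j+1}-a_{j+1}b_j=1$ and $b_j+b_{j+1}>2k$ [20, Ch. III]. The first identity also holds for $j=0$. Subtracting two consecutive instances of it shows that

$$
a_{j-1}+a_{j+1}=\nu_ja_j,\qquad b_{j-1}+b_{j+1}=\nu_jb_j\qquad(0<j<\ell) \tag{A1}
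$$

for a common number $\nu_j$. This is an integer because $a_j$ and $b_j$ are coprime, and $1\le\nu_j\le4k$.

Consider two paths with parallel edges, on nodes $0,\dots,\ell$. The number $c_j$ of edges between $j$ and $j+1$ is

$$
c_j=k\,a_ja_{j+1}\ \text{ for }P,\qquad c_j=b_jb_{j+1}\ \text{ for }Q. \tag{A2}
$$

Every multiplicity is at least $k$, except for $c_0=1$ in $Q$. Write both expressions as $c_j=\gamma h_jh_{j+1}$, with $(\gamma,h)=(k,a)$ or $(1,b)$. By Eq. (A1), an interior node has degree $w_j=\gamma\nu_jh_j^2$.

For large $\zeta$, let $\phi$ be the unique solution of

$$
\zeta w_j\phi_j=c_{j-1}\phi_{j-1}+c_j\phi_{j+1}\quad(0<j<\ell),\qquad \phi_0=0,\quad\phi_\ell=1, \tag{A3}
$$

and put $\tau(\zeta)=c_0\phi_1$. The substitution $\chi_j=h_j\phi_j/h_\ell$, which is a Doob transform, turns these equations into

$$
\zeta\nu_j\chi_j=\chi_{j-1}+\chi_{j+1},\qquad\chi_0=0,\quad\chi_\ell=1.
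$$

This system is the same for both paths. Moreover $\tau=\gamma h_0h_\ell\chi_1$, and $\gamma h_0h_\ell=2k$ in both cases. *The two paths have the same function $\tau$.*

**Conversion to regular simple graphs.** Arrange the paths as in Eq. (3), with single nodes as hubs and with node $0$ on the left. All hub nodes have the same degree $w_*$, the sum of the four end multiplicities. Every node has half-edges pointing to the left and half-edges pointing to the right.

Let $r$ be $2k$ times the least common multiple of all node degrees, and write $[m]=\{1,\dots,m\}$. At a node of degree $w$, make the following replacements.

- Replace the node by the set $Z=[w]\times[w]\times[r/w]$, with a fixed perfect matching inside it.
- Replace each incident half-edge $e$ by a set $C_e=[w]\times[r/w]$ and one further vertex $p_e$, its *port*.
- If $e$ points left, join $(j,\cdot)\in C_e$ to all vertices $(j,\cdot,\cdot)$ of $Z$. If it points right, join it to all vertices $(\cdot,j,\cdot)$.
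- Join $p_e$ to all of $C_e$ and to the port $p_{\bar e}$ of the opposite half-edge.

Each vertex of $Z$ has $r/w$ neighbors in each of the $w$ sets $C_e$. Each vertex of $C_e$ has $r$ neighbors in $Z$, and $|C_e|=r$. The result is a simple $(r+1)$-regular graph. It has the form (3), with the set $Z$ of a hub node as the hub and all other vertices assigned to links.

We compute the transmission for $M=zI-A$ and large $z$. Given values $f$ on the right hub, and zero on the left hub, solve $z\phi=A\phi$ at the link vertices. Then $Tf=E^{\mathsf T}\phi$.

Suppose first that $f$ has sum zero. On the sets $C_e$ next to the right hub, let $\phi$ be $1/z$ times the sum of $f$ over the neighbors in that hub. Let it vanish on the rest of the link. Its sum over each $C_e$ is zero, so the equations at the ports hold too. This is the solution, and $Tf=0$.

For $f=1$, look for a solution that is constant on every set $Z$ and every set $C_e$. Write $\phi_j$ for its value on the set $Z$ of node $j$. For a half-edge $e$ from $j$ to $j'$, the equations are

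$$
z\phi(C_e)=r\phi_j+\phi(p_e),\qquad z\phi(p_e)=r\phi(C_e)+\phi(p_{\bar e}).
$$

Together with those for $\bar e$, they give

$$
\phi(C_e)=\alpha\phi_j+\beta\phi_{j'},\qquad \alpha\pm\beta=\frac r{z-r/(z\mp1)}.
$$

The remaining equation is $(z-1)\phi_j=(r/w_j)\sum_e\phi(C_e)$, summed over the half-edges at an interior node $j$. This is Eq. (A3) with $\zeta=(z-1-r\alpha)/(r\beta)$. For large $z$ we have $\beta>0$, and $\zeta\to\infty$ as $z\to\infty$. Every entry of $Tf$ equals $(r\beta/w_*)\tau(\zeta)$, which is the same for both links. Hence $T_P=T_Q$, and the graphs are spectrally indistinguishable.

In $G^+$, delete the six edges between ports that correspond to the multiplicity $c_0=1$ of $Q$. This leaves two parts with no edge between them. They are exchanged by the global sign reversal, so they have equal size.

In $G^-$, delete fewer than $k$ vertices. Fixing all coordinates but the last divides the sets $Z$ and $C_e$ into groups of size $r/w\ge2k$, and every group keeps a vertex. Group $(j,j')$ of $Z$ is completely joined to group $j$ of each left half-edge and to group $j'$ of each right half-edge. Each port is joined to all of its $C_e$. The surviving vertices at any one node are therefore connected.

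Every bundle of at least $k$ parallel edges keeps an edge with both its ports. These bundles connect all nodes, because the $P$ paths form a single cycle and each $Q$ path remains attached to its right hub. This proves Eq. (8).

Finally, every interior degree divides $k\operatorname{lcm}(1,\dots,4k)^3$, and $w_*=O(k^2)$. Chebyshev's bound $\operatorname{lcm}(1,\dots,m)=e^{O(m)}$ gives $r=e^{O(k)}$. Since $\ell=O(k^2)$ and $c_j=O(k^3)$, there are $O(k^5)$ half-edges. Each accounts for $2r+1$ vertices, so $n=e^{O(k)}$.

**A smaller pair for random-walk encodings.** Replace each node instead by an independent set of $k$ vertices, and each half-edge by a port. Join each port to the whole set at its node and to the opposite port. This uses $O(k^5)$ vertices.

For $M=zD-A$, the transmission again vanishes on functions of sum zero. For $f=1$, the equations at the ports give

$$
\phi(p_e)=\alpha\phi_j+\beta\phi_{j'},\qquad \alpha\pm\beta=\frac{k}{z(k+1)\mp1}.
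$$

The equation $zw_j\phi_j=\sum_e\phi(p_e)$ becomes Eq. (A3) with $\zeta=(z-\alpha)/\beta$. Every entry of $Tf$ is $\beta\tau(\zeta)$, so $T_P=T_Q$. The same six edges bisect $G^+$. The vertices at a node of degree $w\ge k$ form a complete bipartite graph $K_{k,w}$, which stays connected after fewer than $k$ deletions. The preceding argument then gives $\kappa(G^-)\ge k$.

## Appendix B: The optimal gap for shortest-path and resistance distances

**The pair.** Let the hub be a clique of size $k$. Each link is a sequence of cliques, which we call layers. Counting its hubs as layers $0$ and $k+5$, it has $k+5$ steps.

- In $P$, every layer has $k$ vertices. The first and last steps are complete bipartite graphs, and the other $k+3$ are perfect matchings.
- In $Q$, layers $2$ and $3$ are single vertices and the other layers have $k$ vertices. Every step is a complete bipartite graph.

The graphs have $6(2k^2+7k+2)\le12(k+2)^2$ vertices.

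Take $M=L$. The blocks $M_P$ and $M_Q$ are invertible because the links are connected and attached to the hubs. Since the end steps are complete, each transmission has all its entries equal. When the hubs are held at constant potentials, the potential is constant on every layer, because every step is biregular. The common entry is consequently $1/(k^2\varrho)$, where $\varrho$ is the sum over the steps of the reciprocal number of edges. We have

$$
\varrho_P=\frac{k+3}k+\frac2{k^2}=1+\frac2k+\frac{k+2}{k^2}=\varrho_Q,
$$

so Eq. (4) holds for resistance distances.

It also holds for shortest-path distances. Through either link, every vertex of the left hub is at distance exactly $k+5$ from every vertex of the right hub. An excursion that returns to the same hub is never useful, since the hub is a clique. For distances between vertices outside it, a stage can thus be replaced by edges of length $k+5$ joining all of $B_i^+\cup B_i^-$ to all of $B_{i+1}^+\cup B_{i+1}^-$, independently of $\theta_i$. The graphs are equivalent under the two distances together.

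The six edges between the single-vertex layers bisect $G^+$. After fewer than $k$ vertex deletions in $G^-$, every layer of size $k$ keeps a vertex and every matching keeps an edge. The hexagon of $P$ links stays connected, and the survivors on each side of a $Q$ link stay connected to the adjacent hub. This proves Eq. (8).

**The matching estimate.** A unit current between opposite sides of a minimum cut must cross its $\lambda$ edges. By the Cauchy–Schwarz inequality its energy is at least $1/\lambda$, so $R_{\max}\ge1/\lambda$.

For the other direction, send a unit current between two vertices at resistance $R_{\max}$, with potentials in $[0,R_{\max}]$. Choose a level $y$ in this interval that is not the potential of a vertex. At least $\lambda$ edges cross this level, and their currents are positive and sum to one. One of them has a potential drop of at most $1/\lambda$, so some vertex $v$ has potential within $1/(2\lambda)$ of $y$.

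The current is an acyclic flow of value one, so the absolute currents on the edges at $v$ sum to at most two. Fewer than $\lambda/2$ of these edges have a drop larger than $4/\lambda$. Since $v$ has at least $\lambda$ neighbors, at least $\lambda/2$ vertices have potential within $9/(2\lambda)$ of $y$.

Each vertex is counted for a set of levels of length at most $9/\lambda$. Integrating over $y$ gives $R_{\max}\lambda/2\le9n/\lambda$. Hence

$$
\frac1\lambda\le R_{\max}\le\frac{18n}{\lambda^2},
$$

which is equivalent to Eq. (10).
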